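# Proportional Coverage is the Price of Limited Adaptivity in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online reinforcement learning (RL) algorithm may change its policy after every episode, while many applications allow only a few policies to be deployed. This conflict is usually resolved by designing a new algorithm for each task. We ask what it costs to resolve it for all algorithms at once. We formalize the problem of *emulation* in tabular episodic Markov decision processes (MDPs): an arbitrary online algorithm must be served $N$ trajectories with the right joint law, using few deployments in the real environment. Our main result is that, on every MDP and for large $N$, emulation with $K$ deployments takes $\Theta(N(1+\varphi/K))$ episodes, where $\varphi$ is the complexity of *proportional coverage* introduced by Al-Marjani, Tirinzoni and Kaufmann. Our upper and lower bounds are asymptotically within a factor of two, and they coincide for $K=1$. We then give a second emulator, valid for every $N$, that plays only the policies it is asked for. It converts any algorithm into one with $\widetilde O(SAH)$ policy switches, while multiplying its expected regret, or any other cumulative cost, by at most three. For emulators with such a guarantee, this number of switches is optimal up to logarithms on every MDP.

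## 1 Introduction

Exploration is adaptive by nature, since each episode informs the choice of the next policy. Data with good *coverage* can replace some of this adaptivity. Al-Marjani et al. (2023a) studied how to collect such data. They showed that gathering $c(x)$ samples from each stage-state-action triplet $x$ is governed by a minimum flow $\varphi^\star(c)$. Their PAC algorithms rely on *proportional coverage*, where the target of a triplet is proportional to the largest probability of reaching it. This target is a tractable surrogate, and finer experimental designs give smaller sample complexities (Wagenmaker and Jamieson, 2022; Al-Marjani et al., 2023b).

A separate literature limits adaptivity directly, by counting policy switches or batches (Bai et al., 2019; Zhang et al., 2020; Qiao et al., 2022; Zhang et al., 2022; Huang et al., 2022). These works fix an objective, such as minimax regret, and build an algorithm for it. Methods that apply to arbitrary algorithms are known for offline evaluation, where logged transitions are replayed until they run out (Li et al., 2011; Mandel et al., 2016; Tang et al., 2022). There the dataset is given, and the cost of collecting it is not optimized.

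In this paper we ask how much adaptivity coverage can replace. *How many episodes does it take to reproduce an arbitrary online algorithm on a given MDP, if only $K$ policies may be deployed?* The answer turns out to be determined by the complexity $\varphi$ of proportional coverage.

**Contributions.** First, we prove that reproducing $N$ episodes with $K$ deployments asymptotically requires $N\max\{1,\varphi/K\}$ episodes on every MDP (Theorem 1). This is not an artifact of treating algorithms as black boxes: for every transition kernel, we construct a learning task with the same gap up to a constant (Theorem 2).

Then, we propose RESTOCK, which reproduces any algorithm exactly with about $N(1+(\varphi-1)/K)$ episodes (Theorem 3). Unknown transitions cost one more deployment, or $H$ more if the burn-in is to be polynomial. In particular, $\Theta(\varphi)$ deployments are necessary and sufficient for a constant overhead.

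Finally, we propose ALARM, which preserves the regret of any algorithm as well as its sample complexity, up to constant factors (Theorem 6). It needs no model, no reachability condition and no burn-in. Its number of deployments is nearly linear in the number of reachable triplets, which cannot be avoided (Theorem 8). To our knowledge, it is the first black-box reduction to low-switching RL with a polynomial number of switches.

## 2 Emulation and its Complexity

We consider an episodic MDP $\mathcal M$ with $S$ states, $A\ge2$ actions, horizon $H$ and a fixed initial state. A visit to a triplet $x=(h,s,a)$ produces an *outcome*. It consists of a reward drawn from an arbitrary distribution $\nu_x$ on $[0,1]$ and, if $h<H$, an independent next state drawn from $p(\cdot|x)$.

A *policy* is a possibly stochastic Markov policy, or a finite mixture of such policies whose component is drawn at the start of the episode. We write $p^\pi(x)$ for the probability that $\pi$ visits $x$. The set $\Omega$ of all vectors $p^\pi$ is a polytope, and each of its points is realized by a Markov policy (Puterman, 1994).

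**Notation.** Let $W(x):=\max_\pi p^\pi(x)$, and let $\pi_x$ be a policy attaining this maximum. We set $\mathcal X:=\{x:W(x)>0\}$, $w:=\min_{x\in\mathcal X}W(x)$ and $d:=SAH$. The complexity of proportional coverage is
$$\varphi:=\varphi^\star(W)=\min_{\rho\in\Omega}\max_{x\in\mathcal X}\frac{W(x)}{\rho(x)}.$$
It satisfies $A\le\varphi\le|\mathcal X|$. The first bound comes from the initial state, and the second from the uniform mixture of the $\pi_x$.

### 2.1 Learning problem

A *client* is any randomized algorithm that, in rounds $t=1,\dots,N$, chooses a policy $\pi_t$ and receives a trajectory, rewards included. Its *transcript* is the sequence of these policies and trajectories. In *direct play*, the trajectory is obtained by running $\pi_t$ in $\mathcal M$.

An *emulator* stands between the client and the MDP. In round $t$ it receives $\pi_t$, plays an almost surely finite number of *real* episodes with policies of its choice, and returns a trajectory. The number of real episodes in a round may be zero.

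A *deployment* is a maximal sequence of consecutive real episodes played with the same policy. We denote by $\tau$ the total number of real episodes and by $D$ the number of deployments.

**Definition ($\delta$-correct emulator).** An emulator is *$\delta$-correct* if, for every MDP and every client, the law of the transcript is within total variation $\delta$ of its law under direct play. It is *exact* if the two laws are equal. A $\delta$-correct emulator has *budget $(K,T)$ on $\mathcal M$* if $\mathbb P_{\mathcal M}(D\le K,\ \tau\le T)\ge1-\delta$ for every client.

**Examples.** Direct play is exact and has budget $(N,N)$. At the other extreme, $K=1$ asks that data from a single behavior policy replace the environment. No objective appears in the definition, so the client may perform best-policy identification, reward-free exploration, model estimation or any other task.

### 2.2 The complexity of emulation

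**Theorem 1.** *Consider a $\delta$-correct emulator with budget $(K,T)$ on $\mathcal M$.*

1. *If $\delta\le10^{-5}$ and $N\ge12K\log(1/\delta)/w$, then $T\ge\frac N{50}\max\{1,\varphi/K\}$.*
2. *For every $\eta\in(0,1)$ there is $\delta_0(K,\eta)>0$ such that, if $\delta\le\delta_0$ and $N\ge12K\log(1/\delta)/(\eta w)$, then*
$$T\ge(1-\eta)\,N\max\{1,\varphi/K\}.$$

The bound has a simple interpretation. However the emulator spends $T$ episodes, some triplet $x$ receives at most $TW(x)/\varphi$ samples in expectation. A client that plays $\pi_x$ exhausts them in $T/\varphi$ rounds and forces a new deployment. It can do so about $N\varphi/T$ times.

The theorem holds even for emulators that are tailored to $\mathcal M$, that synthesize trajectories from a model, or that pause and resume a deployment. It does use the fact that the client's future choices are hidden. The next result removes this restriction, for a purpose-built task.

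**Theorem 2.** *Fix a transition kernel $p$, an integer $K\ge1$ and $N\ge20K/w$. There is a finite family of labeled MDPs with transitions $p$ such that:*

1. *some online algorithm finds the label of every member in $N$ episodes with probability at least $9/10$;*
2. *any algorithm that uses at most $K$ deployments and $T$ episodes, and finds the label of every member with probability at least $1/2$, has $T\ge N\varphi/(100K)$.*

Both theorems are proved in Appendix B.

### 2.3 Links to existing measures of coverage

The number $\varphi$ is the smallest concentrability coefficient that a policy can achieve. It also arises in the analysis of reward lookahead (Merlis et al., 2024). When transitions do not depend on actions, $\varphi=A$ regardless of $S$ and $H$ (Al-Marjani et al., 2023a).

**Coverability.** The coefficient $C_{\rm cov}=\max_h\sum_{s,a}W(h,s,a)$ of Xie et al. (2023) cannot replace $\varphi$ in our results. Take a binary tree in which each action leads to the corresponding child with probability $1/2$ and to an absorbing state otherwise. Then $C_{\rm cov}\le4$. The $2^H$ last-stage triplets of the tree each have $W(x)=2^{1-H}$, and every policy gives them total mass $2^{1-H}$. Hence $\varphi\ge2^H$.

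## 3 Emulation by Restocking Queues

RESTOCK keeps a first-in first-out queue for each triplet. To *push* a real episode is to append each of its outcomes to the queue of the triplet that produced it. To *run $\pi$ on the queues* is to simulate an episode of $\pi$, popping an outcome from the queue of each visited triplet.

> **Algorithm 1: RESTOCK**
>
> **Input:** $N$, $K$, a slack $\eta\in(0,1]$, a policy $\pi^{\rm e}$ and a number $\Phi\ge1$.
>
> 1. Set $L=\lceil N/K\rceil$. Play $\pi^{\rm e}$ for $\lceil(1+\eta)\Phi L\rceil$ episodes and push them.
> 2. For $t=1,\dots,N$:
>    - Run $\pi_t$ on the queues and return the trajectory. If a required queue is empty, first play and push episodes of $\pi_t$ until it is not.
>    - If $L$ divides $t$ and $t<N$, play the uniform mixture of $\pi_{t-L+1},\dots,\pi_t$ for $L$ episodes and push them.

The first deployment builds a buffer that can absorb any $L$ rounds, which is a proportional coverage requirement. Rebuilding this buffer after every block would cost $N\varphi$ episodes in total. However, what the client has consumed is, in expectation, a flow of value $L$, and its own policies realize that flow. The buffer can therefore be restored with $L$ episodes, so the factor $\varphi$ is paid only once.

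**Theorem 3 (Budget of RESTOCK).** *RESTOCK is exact for all inputs. Suppose that $\Phi\,p^{\pi^{\rm e}}(x)\ge W(x)$ for all $x$, and that $N\ge26K^2\log(2d/\delta)/(\eta^2w)$. Then, for every client, with probability at least $1-\delta$,*
$$D\le K\qquad\text{and}\qquad\tau\le(1+2\eta)\Big(1+\frac{\Phi-1}K\Big)N.$$

### 3.1 Our instantiation

When the transitions are unknown, we learn $\pi^{\rm e}$ and $\Phi$ beforehand. We split the stages into at most $\ell$ groups and spend one deployment estimating the transitions of each group. We then solve the linear program of Al-Marjani et al. (2023a) for proportional coverage in the estimated MDP. Appendix C gives the details.

**Corollary 4 (Unknown transitions).** *For $\ell\in[H]$ and $\eta\in(0,1]$, there is an exact emulator that knows nothing about the MDP beyond $S,A,H$ and has the following guarantee. For a universal constant $C$, if*
$$N\ge\frac{C\log(2d/\delta)}{w}\Big(\frac{K^2}{\eta^2}+\frac{\ell\,S^4A^{\lceil H/\ell\rceil+2}H^3}{\eta^3}\Big),$$
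*then, for every client, with probability at least $1-\delta$,*
$$D\le K+\ell\qquad\text{and}\qquad\tau\le(1+\eta)\Big(1+\frac{\varphi-1}K\Big)N.$$

The choice $\ell=1$ costs a single extra deployment, and $\ell=H$ makes the burn-in polynomial.

We can now answer our question. Let $T_K^\star(N,\delta)$ be the infimum of all $T$ such that some $\delta$-correct emulator has budget $(K,T)$ on $\mathcal M$. We combine Theorem 1 with Theorem 3, applied with an optimal $\pi^{\rm e}$ and $\Phi=\varphi$.

**Corollary 5 (Price of limited adaptivity).** *For every MDP and every $K\ge1$,*
$$\max\Big\{1,\frac\varphi K\Big\}\le\liminf_{\delta\to0}\liminf_{N\to\infty}\frac{T_K^\star(N,\delta)}N\le\limsup_{\delta\to0}\limsup_{N\to\infty}\frac{T_K^\star(N,\delta)}N\le1+\frac{\varphi-1}K.$$

The two sides differ by less than one, and both equal $\varphi$ when $K=1$. The smallest number of deployments compatible with an asymptotic overhead of two lies between $\varphi/2$ and $\lceil\varphi\rceil$.

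### 3.2 Comparison with prior work

Queues were used by Joulani et al. (2013) and Mandel et al. (2015) to run bandit algorithms under delay. Running a policy on the queues of an MDP is the evaluator of Mandel et al. (2016). What RESTOCK adds is the rule for filling the queues, whose cost we show to be optimal. Our estimation phase follows the layer-by-layer scheme of Qiao et al. (2022) and Zhang et al. (2022).

Particular objectives can be cheaper than emulation. For instance, Zhang et al. (2022) attain near-minimax regret with $O(H+\log\log N)$ batches. Theorem 2 shows that such bounds cannot extend to all tasks when $\varphi$ is large.

## 4 Applications to Low-Switching RL

RESTOCK has two limitations. Its buffer is collected by an exploration policy, which may incur linear regret. Its guarantee also requires $N\gg1/w$. We now remove both, at the price of more deployments.

### 4.1 Emulation with the client's own policies

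Let $n_t(x)$ be the number of visits to $x$ in the first $t$ *returned* trajectories. In round $t$, every visit to $x$, real or simulated, comes with an independent coin whose probability of heads is
$$\sigma_t(x):=\min\Big\{1,\frac b{n_{t-1}(x)}\Big\},\qquad b:=100\log(5dN/\delta),$$
with $b/0=\infty$. An episode *rings* if at least one of its coins shows heads.

> **Algorithm 2: ALARM**
>
> **Input:** $N$, $\delta$. All queues start empty. For $t=1,\dots,N$:
>
> 1. *Trial.* Run $\pi_t$ on the queues, tossing the coin of each triplet before popping. At the first heads, raise an alarm and discard the partial trajectory.
> 2. If there is no alarm, return the simulated trajectory.
> 3. If there is an alarm:
>    - Play $\pi_t$ until an episode rings, and return that episode. Push none of these episodes.
>    - Keep playing $\pi_t$ until two more episodes have rung. Push all of these further episodes.
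>
> If a pop finds an empty queue, ALARM *fails*: it plays no more episodes and returns arbitrary trajectories.

Let $q_t$ be the unknown probability that an episode of $\pi_t$ rings. An alarm occurs with probability $q_t$ and then costs $3/q_t$ episodes on average. Thus $\pi_t$ is played three times in expectation, although in most rounds it is not played at all. Two thirds of these episodes are pushed, so the queues fill at least twice as fast as they are used. Rarely seen triplets always raise an alarm, so their queues are not needed.

It is important that alarms do not depend on the lengths of the queues. These lengths are correlated with the stored transitions, so discarding a trial because a queue is empty would bias the transcript.

**Theorem 6 (Guarantees of ALARM).** *ALARM is $\delta$-correct, and in round $t$ it plays no policy other than $\pi_t$. For every MDP, every client and every $N$:*

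1. *For every nonnegative measurable function $f$ of policies, the real policies $\pi^1,\dots,\pi^\tau$ satisfy*
$$\mathbb E\Big[\sum_{i=1}^\tau f(\pi^i)\Big]\le3\,\mathbb E_{\rm direct}\Big[\sum_{t=1}^Nf(\pi_t)\Big].$$
2. *With probability at least $1-\delta$, ALARM does not fail, it plays at most $5t$ episodes in the first $t$ rounds for all $t\le N$, and*
$$D\le200\,|\mathcal X|\log(5dN/\delta)\log(eN).$$

### 4.2 Regret minimization and PAC RL

**Corollary 7.** *Given $N\ge2$, any algorithm can be converted into one that plays only policies proposed by the original and, with high probability, makes $\widetilde O(SAH)$ switches. The conversion has the following guarantees.*

1. *If the original has expected regret $R(\mathcal M)$ over $N$ episodes, the converted algorithm has expected regret at most $3R(\mathcal M)+H$ over $N$ episodes.*
2. *If the original stops with a correct answer within $n(\mathcal M)\le N$ episodes with probability $1-\delta$, the converted algorithm does so within $5n(\mathcal M)$ episodes with probability $1-2\delta$.*

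Both statements hold instance by instance, and deterministic policies stay deterministic. The first applies, for example, to gap-dependent regret bounds (Simchowitz and Jamieson, 2019). The second applies to CovGame, PCE and PRINCIPLE (Al-Marjani et al., 2023a), which may switch after every episode. In a constrained MDP, Theorem 6 also controls the cumulative positive constraint violation.

In view of Corollary 5, one might hope to replace $|\mathcal X|$ by $\varphi$ in Theorem 6. The next result rules this out.

**Theorem 8.** *Fix $\mathcal M$ and a $\delta$-correct emulator. Suppose that, for some finite $C$, every client and every $x$, the expected number of real visits to $x$ is at most $C$ times its value under direct play. If $N\ge|\mathcal X|\lceil\log(1/\delta)/w\rceil$, then some client forces*
$$\mathbb E[D]\ge(1-3\delta)(1-1/A)\,|\mathcal X|.$$

ALARM satisfies the hypothesis with $C=3$, by taking $f(\pi)=p^\pi(x)$. So, on every MDP and for large $N$, preserving the number of episodes takes $\Theta(\varphi)$ deployments, while preserving the visits to each triplet takes $\widetilde\Theta(|\mathcal X|)$.

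**Comparison with prior work.** Qiao et al. (2022) obtain $O(SAH\log\log N)$ switches for one specific algorithm. ALARM has larger logarithmic factors, but it applies to every algorithm. The bandit queue method also applies to every algorithm with deterministic policies, but it would have to treat all $A^{SH}$ of them as arms. Our coins are reminiscent of online sub-sampling (Kong et al., 2021). Waiting for an event to recur in order to cancel its unknown probability is the idea behind geometric resampling (Neu and Bartók, 2013).

## 5 Conclusion

We showed that proportional coverage determines the trade-off between episodes and deployments for emulating online algorithms, on every MDP. We also showed that any tabular RL algorithm can be run with $\widetilde O(SAH)$ switches at a constant-factor cost. Two questions remain open: the exact constant in Corollary 5 for $K\ge2$, and the instance-dependent trade-off when $N$ is smaller than $1/w$.

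## Appendix A. Concentration and Coupling

### A.1 General results

**Lemma 9.** *Let $X_1,X_2,\dots$ be nonnegative adapted random variables with conditional means $m_1,m_2,\dots$. Let $B,\beta>0$ and $\epsilon\in(0,1/2]$. Each of the following holds for all $n$ simultaneously, with probability at least $1-e^{-\beta}$.*

*(a) If the conditional second moment of each $X_i$ is at most $Bm_i$, in particular if $X_i\le B$, then*
$$\sum_{i\le n}X_i\ge(1-\epsilon)\sum_{i\le n}m_i-\frac{B\beta}{2\epsilon}.$$

*(b) If each $X_i$ is at most $B$, or is conditionally geometric on $\{1,2,\dots\}$ with mean at most $B$, then*
$$\sum_{i\le n}X_i\le(1+\epsilon)\sum_{i\le n}m_i+\frac{B\beta}\epsilon.$$

*Proof.* All expectations are conditional on the past. For (a), take $\lambda=2\epsilon/B$. Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$, we have $\mathbb Ee^{-\lambda X_i}\le e^{-\lambda(1-\epsilon)m_i}$.

For (b), take $\lambda=\epsilon/B$. We claim that $\mathbb Ee^{\lambda X_i}\le e^{\lambda(1+\epsilon)m_i}$. In the bounded case, this follows from $e^z\le1+z+z^2$ on $[0,1]$. In the geometric case, it follows from $\mathbb Ee^{\lambda X_i}\le1/(1-\lambda m_i)$ and $-\log(1-z)\le z+z^2$ on $[0,1/2]$.

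In both parts, Ville's inequality for the associated exponential supermartingale concludes the proof. ∎

### A.2 Two views of the queues

We use the standard stack-of-samples construction (Lattimore and Szepesvári, 2020, Chapter 4). For each $x$, draw in advance an i.i.d. sequence of outcomes $Z_x(1),Z_x(2),\dots$. The $i$-th visit to $x$ *by a pushed episode* produces $Z_x(i)$. All other randomness comes from independent sources, with a separate source for each purpose and round. This includes actions, coins and episodes that are not pushed.

In both algorithms, whether an episode will be pushed is decided before it starts. The emulator also never sees an entry before it is pushed. Hence, given everything the emulator has seen, each real episode is a fresh episode of its policy. We call this filtration the *real view*.

Since queues are first-in first-out, the $i$-th pop from $x$ gives $Z_x(i)$. Define the *ideal run* by omitting the pushed episodes and letting each pop read the next entry $Z_x(i)$ directly. In the filtration generated by the ideal run, each popped outcome is fresh. We call this filtration the *client view*.

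RESTOCK returns the same trajectories as its ideal run. So does ALARM until it fails. Both views live on one probability space, so we may take union bounds over events obtained in either of them.

## Appendix B. Lower Bounds

As observed by Al-Marjani et al. (2023a, Section 3), the minimax theorem applies to $1/\varphi=\max_{\rho\in\Omega}\min_{x\in\mathcal X}\rho(x)/W(x)$. It yields a distribution $\mu$ on $\mathcal X$ such that
$$\sum_{x\in\mathcal X}\mu(x)\frac{\rho(x)}{W(x)}\le\frac1\varphi\qquad\text{for all }\rho\in\Omega.\tag{1}$$

### B.1 Emulators must cover what they return

**Lemma 10.** *Run a $\delta$-correct emulator on $\mathcal M$ against a fixed sequence of policies. Suppose that $L$ of the first $t$ policies visit $x\in\mathcal X$ with probability $W(x)$. Among the real episodes of the first $t$ rounds, let $n$ be the number of visits to $x$, and let $m=\sum_ip^{\pi^i}(x)$. Then, for every $\alpha\in(0,1]$, with $0^0=1$,*
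$$\mathbb E[(1-\alpha)^n]\le(1-\alpha W(x))^L+2\delta.\tag{2}$$
*Moreover, if $\xi\in(0,1)$ and $LW(x)\ge2\log(1/\delta)/\xi$, then*
$$\mathbb P\big(m\le(1-\xi)LW(x)\big)\le2\delta^{\xi/4}.\tag{3}$$

*Proof.* Choose $z\in[0,1]$ that is not an atom of $\nu_x$. Let $\mathcal M'$ be obtained from $\mathcal M$ by overwriting each reward at $x$ with $z$, independently with probability $\alpha$. Let $E$ be the event that none of the first $t$ returned trajectories has reward $z$ at $x$. Correctness gives
$$\mathbb P_{\mathcal M}(E)\ge1-\delta,\qquad\mathbb P_{\mathcal M'}(E)\le(1-\alpha W(x))^L+\delta.$$
The runs on $\mathcal M$ and $\mathcal M'$ can be coupled to agree until a real reward is overwritten. Therefore
$$\mathbb P_{\mathcal M'}(E)\ge\mathbb E_{\mathcal M}[\mathbf 1_E(1-\alpha)^n]\ge\mathbb E_{\mathcal M}[(1-\alpha)^n]-\delta,$$
which proves (2).

Now take $\alpha=\log(1/\delta)/(LW(x))\le\xi/2$. The right side of (2) is then at most $3\delta$. As real episodes accumulate, $(1-\alpha)^{-n}\exp(-\alpha m/(1-\alpha))$ is a nonnegative supermartingale started at one. Set $u=(1-\xi)LW(x)$. By Cauchy–Schwarz and optional stopping,
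$$\mathbb P(m\le u)^2\le\mathbb E[(1-\alpha)^n]\;\mathbb E\big[(1-\alpha)^{-n}\mathbf 1\{m\le u\}\big]\le3\delta\,e^{\alpha u/(1-\alpha)}\le3\delta^{\xi/2}.$$
The last step uses $(1-\xi)/(1-\xi/2)\le1-\xi/2$. ∎

### B.2 Proof of Theorem 1

We choose an integer $J$ and $\xi\in(0,1)$ below. Set
$$L=\lfloor(N-1)/J\rfloor\ge N/J-1,\qquad\gamma=2\delta^{\xi/4},\qquad\theta=\frac T{(1-\xi)L\varphi}.$$
Our choices will satisfy $Lw\ge2\log(1/\delta)/\xi$.

**The client.** It plays a fixed deterministic policy in round 1, followed by $J$ phases of $L$ rounds. At the start of phase $j$, it draws $x_j\sim\mu$ independently, and it plays $\pi_{x_j}$ throughout the phase. Any remaining rounds use the first policy.

Let $G$ be the event that $D\le K$, $\tau\le T$, and a real episode is played in round 1. We apply (2) with $\alpha=L=1$ to the first-stage triplet of round 1. Together with the budget, this gives $\mathbb P(G^c)\le3\delta$.

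**Forcing deployments.** Suppose that $i$ real episodes have been played before phase $j$. If $1\le i\le T$, define
$$f_j:=p^{\pi^1}+\dots+p^{\pi^i}+(T-i)\,p^{\pi^i}\in T\Omega.$$
Otherwise set $f_j:=0$. Let $m_j$ be the sum of the vectors $p^\pi$ over all real episodes up to the end of phase $j$. Define
$$B_j:=\{f_j(x_j)\le(1-\xi)LW(x_j)\},\qquad C_j:=\{m_j(x_j)\le(1-\xi)LW(x_j)\}.$$

The vector $f_j$ is determined before $x_j$ is drawn. By (1) and Markov's inequality, $B_j$ has probability at least $1-\theta$ given everything before phase $j$. Conditioning on $x_1,\dots,x_J$ and using (3), we also have $\mathbb P(C_j)\le\gamma$.

On $G$, if no deployment begins in phase $j$, then $m_j\le f_j$, so $B_j$ implies $C_j$. One deployment has already begun in round 1. Hence
$$\sum_{j=1}^J\mathbf 1\{B_j\setminus C_j\}\le K-1\quad\text{on }G.\tag{4}$$

**First statement.** Take $J=2K$ and $\xi=4/5$. Then $\gamma\le1/5$ and $L\ge5N/(12K)\ge5\log(1/\delta)/w$. Taking expectations in (4) gives
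$$J(1-\theta-\gamma)\le K-1+3\delta J.$$
So $\theta\ge1/4$, which implies $T\ge N\varphi/(48K)$.

**Second statement.** Take $J=K$ and $\xi=\eta/3$. Choose $\delta_0$ so that $3\delta+K\gamma\le\xi^K$ for all $\delta\le\delta_0$. Then $\log(1/\delta)\ge1$, and the condition on $N$ gives $L\ge(1-\xi/4)N/K\ge2\log(1/\delta)/(\xi w)$. By (4),
$$(1-\theta)_+^K\le\mathbb P\Big(\bigcap_{j}B_j\Big)\le3\delta+K\gamma\le\xi^K.$$
Thus $\theta\ge1-\xi$, and $T\ge(1-\xi)^3N\varphi/K\ge(1-\eta)N\varphi/K$.

Finally, consider a client that plays $\pi_x$ in all $N$ rounds, for a first-stage triplet $x\in\mathcal X$. Since $m\le\tau$, (3) gives $\mathbb P(\tau\le(1-\xi)N)\le\gamma$. In both statements $\gamma<1-\delta$, so $T>(1-\xi)N$. ∎

### B.3 Proof of Theorem 2

The task is a form of pointer chasing (Nisan and Wigderson, 1993). We split each pointer into additive shares, so that no part of the chain can be followed out of order.

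**The family.** Let $J=2K$ and $L=N/(20K)\ge1/w$. Identify $\mathcal X$ with a subset of $\mathbb Z_Q$, where $Q=\max\{|\mathcal X|,10\}$. Fix a public triplet $x_1\in\mathcal X$. Independently, draw $x_2,\dots,x_J$ from $\mu$ and the label $x_{J+1}$ uniformly from $\mathbb Z_Q$.

For $2\le j\le J+1$, draw shares $z_{1,j},\dots,z_{j-1,j}\in\mathbb Z_Q$ uniformly, subject to their sum being $x_j$. Any proper subset of these shares, even one chosen adaptively, is independent of $x_j$.

For $i\le J$, *message $i$* is the tuple $(z_{i,j})_{j>i}$. Each visit to $x_i$ discloses it with probability $1/(LW(x_i))$, independently across messages and visits. The reward encodes the list of messages disclosed by the visit, together with their indices. The family is the support of this construction.

**The online algorithm.** Messages $1,\dots,j-1$ determine $x_j$. Playing $\pi_{x_j}$ then discloses message $j$ after $L$ episodes on average. The expected time to read all messages is at most $JL=N/10$, and Markov's inequality proves the first claim.

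**The lower bound.** Run an algorithm on a random member of the family. By repeating its last policy, we may assume that it plays exactly $T$ episodes. For $j\ge2$, let $e_j$ be the first episode by the end of which messages $1,\dots,j-1$ have all been disclosed, with $e_j=\infty$ if there is none.

Call $j\in\{2,\dots,J\}$ *lucky* if message $j$ is disclosed by the end of the deployment containing $e_j$. If $e_j=\infty$, any disclosure counts. We claim that
$$\mathbb P(j\text{ is lucky})\le T/(L\varphi).\tag{5}$$

Consider a run modified in two ways. The coins that would disclose message $j$ are tossed, but the message is never shown. In addition, the policy of episode $e_j$ is repeated until episode $T$. This run agrees with the true one until one of these coins succeeds or the deployment containing $e_j$ ends. So if $j$ is lucky, a coin succeeds in the modified run.

The $T$ policies of the modified run depend on $x_j$ only through a proper subset of its shares. They are therefore independent of $x_j$. By (1), the expected number of successful coins is
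$$\mathbb E\sum_{i=1}^T\frac{p^{\pi^i}(x_j)}{LW(x_j)}\le\frac T{L\varphi},$$
which proves (5).

Suppose that all messages are disclosed. For each unlucky $j$, episode $e_{j+1}$ lies in a later deployment than $e_j$. Hence at most $K-1$ of the $2K-1$ indices are unlucky, and at least $K$ are lucky. By (5) and Markov's inequality, this has probability at most $2T/(L\varphi)$.

The probability of missing a message and still finding the label is at most $1/Q\le1/10$. A success probability of $1/2$ thus requires $T\ge L\varphi/5=N\varphi/(100K)$. ∎

### B.4 Proof of Theorem 8

Fix an action $a_0$. List the $J=(1-1/A)|\mathcal X|$ reachable triplets whose action is not $a_0$ as $x_1,\dots,x_J$, in nondecreasing order of stage.

For $x_j=(h,s,a)$, consider a policy that maximizes the probability of reaching $(h,s)$ and plays $a$ there. It plays $a_0$ in the other states of stage $h$ and at all later stages. This policy visits $x_j$ with probability $W(x_j)$ and never visits $x_i$ for $i>j$. The client plays it during phase $j$, which lasts $L=\lceil\log(1/\delta)/w\rceil$ rounds.

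Fix $j$. A second client that agrees with ours before phase $j$, and then always plays $a_0$, never visits $x_j$. By the hypothesis, the emulator almost surely plays no policy with $p^\pi(x_j)>0$ before phase $j$.

By (2) with $\alpha=1$, the emulator has visited $x_j$ by the end of phase $j$ with probability at least $1-3\delta$. On this event a deployment begins in phase $j$. Summing over $j$ concludes the proof. ∎

## Appendix C. Analysis of RESTOCK

### C.1 Proof of Theorem 3

**Correctness.** The ideal run has the law of direct play. Almost surely, round $t$ requests only triplets with $p^{\pi_t}(x)>0$, so an empty queue is refilled in finite time. Hence RESTOCK is exact.

**Good event.** Let $\beta=\log(2d/\delta)$ and $\epsilon=\eta/(8K)$. Let $v_t(x)$ be the number of pops from $x$ in the first $t$ rounds, and let $\bar n_t(x)=\sum_{u\le t}p^{\pi_u}(x)\le NW(x)$. At any moment, let $y(x)$ be the number of outcomes pushed to $x$, and let $m(x)$ be the sum of $p^\pi(x)$ over the pushed episodes.

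We apply Lemma 9(b) in the client view and Lemma 9(a) in the real view. With probability at least $1-\delta$, at all times and for all $x$,
$$v_t(x)\le(1+\epsilon)\bar n_t(x)+\beta/\epsilon,\qquad y(x)\ge(1-\epsilon)m(x)-\beta/\epsilon.$$

**No required queue is empty.** Consider a round $t$ with $kL<t\le(k+1)L$. When it starts, the buffer and the first $k$ replays have been played. Hence
$$m(x)\ge(1+\eta)LW(x)+\bar n_{kL}(x)\ge\eta LW(x)+\bar n_t(x).$$
For $x\in\mathcal X$, the condition on $N$ then gives
$$y(x)-v_t(x)\ge(1-\epsilon)\eta LW(x)-2\epsilon NW(x)-\frac{2\beta}\epsilon\ge\frac{5\eta Nw}{8K}-\frac{16K\beta}\eta\ge0.$$
So every entry popped in round $t$ was pushed before that round.

**Total sample complexity.** The only deployments are the buffer and at most $K-1$ replays. Thus $\tau\le(1+\eta)\Phi L+1+(K-1)L$. The condition on $N$ implies $1\le\eta N/(26K)$, and in particular $L\le(1+\eta/26)N/K$. It follows that
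$$\tau\le\Big(1+\frac{27\eta}{26}\Big)\Big(1+\frac\eta{26}\Big)\frac NK(\Phi+K-1)\le(1+2\eta)\frac NK(\Phi+K-1).\qquad∎$$

### C.2 Estimating the transitions

Let $g=\lceil H/\ell\rceil$, and split the stages into at most $\ell$ groups of at most $g$ consecutive stages. We process the groups in order.

For the group starting at stage $h$, compute for each state $s$ a Markov policy $\hat\pi_s$ that maximizes the probability of reaching $(h,s)$ under the current estimates. Then play the following mixture for $n$ episodes: draw $s$ uniformly, follow $\hat\pi_s$ before stage $h$, and act uniformly afterwards.

For each triplet $x$ of the group, let $\hat n(x)$ be its number of visits in this deployment. Let $\hat p(\cdot|x)$ be the empirical transition distribution, chosen arbitrarily if $\hat n(x)=0$.

**Lemma 11.** *Let $\xi\in(0,1/20]$, $\beta=\log(3dS/\delta)$ and $n\ge32S^4A^{g+2}H^3\beta/(\xi^2w)$. With probability at least $1-\delta$, for all Markov policies $\pi$, the vector $\hat p^\pi$ vanishes outside $\mathcal X$ and*
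$$|\hat p^\pi(x)-p^\pi(x)|\le\xi\big(p^\pi(x)+w/d\big)\qquad\text{for all }x.$$

*Proof.* Set $\epsilon=\xi/(2H)$. Let $\rho(x)$ be the probability that the mixture deployed for the group of $x$ visits $x$. We apply Lemma 9 to the episodes of each deployment and to the successive visits to each $x$. With probability at least $1-\delta$, for all $x$ and $s'$,
$$\hat n(x)\ge\frac{n\rho(x)}2-\beta,\qquad|\hat p(s'|x)-p(s'|x)|\le\epsilon\,p(s'|x)+\frac\beta{\epsilon\,\hat n(x)}.\tag{6}$$
On this event we prove, group by group, that
$$\hat n(x)\ge\frac{nW(x)}{8SA^g}.\tag{7}$$

*Counts give accuracy.* Assume (7) at all stages before $h$, and fix a Markov policy $\pi$. Let $u_i,\hat u_i$ be its true and estimated state distributions at stage $i$, written as row vectors. Let $P_i,\hat P_i$ be the corresponding state transition matrices. For $i<h$, (6) and (7) give the entrywise bound
$$u_i|\hat P_i-P_i|\le\epsilon u_{i+1}+\zeta\mathbf 1,\qquad\zeta:=\frac{8S^2A^{g+1}\beta}{\epsilon n}.$$

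Set $\gamma_i=(1+\epsilon)^{i-1}-1\le\xi$, $r_1=0$ and $r_{i+1}=r_i\hat P_i+2\zeta\mathbf 1$. We claim that $|\hat u_i-u_i|\le\gamma_iu_i+r_i$ for $i\le h$. This is clear for $i=1$. Since $\hat u_{i+1}-u_{i+1}=(\hat u_i-u_i)\hat P_i+u_i(\hat P_i-P_i)$, the claim at $i$ implies
$$|\hat u_{i+1}-u_{i+1}|\le\gamma_iu_{i+1}+(1+\gamma_i)\,u_i|\hat P_i-P_i|+r_i\hat P_i\le\gamma_{i+1}u_{i+1}+r_{i+1}.$$
The condition on $n$ gives $\|r_i\|_1\le2SH\zeta\le\xi w/d$. Therefore
$$|\hat u_i(s)-u_i(s)|\le\xi\big(u_i(s)+w/d\big)\qquad\text{for all }i\le h\text{ and all }s.\tag{8}$$

*Accuracy gives counts.* Consider the group starting at stage $h$, and let $W_h(s)$ be the largest probability of reaching $(h,s)$. If $W_h(s)>0$, then $W_h(s)\ge w$. By (8), $\hat\pi_s$ reaches $(h,s)$ with probability at least $\frac{1-3\xi}{1+\xi}W_h(s)\ge W_h(s)/2$.

For $x$ in the group, let $U_s(x)$ be the probability of visiting $x$ from $(h,s)$ under uniform actions. No policy does so with probability above $A^gU_s(x)$. Hence
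$$W(x)\le A^g\sum_sW_h(s)U_s(x)\le2SA^g\rho(x).$$
Together with (6) and the condition on $n$, this proves (7) for the group.

By induction, (7) and (8) hold at all stages. Multiplying (8) by action probabilities gives the stated bound. By (7), every reachable triplet has been visited, so its estimated transitions lead only to reachable states. Hence $\hat p^\pi$ vanishes outside $\mathcal X$. ∎

### C.3 Proof of Corollary 4

Run the procedure above with $n=\lfloor\eta N/(4\ell)\rfloor$, without pushing its episodes. Apply Lemma 11 with $\xi=\eta/50$ and confidence $\delta/2$.

Let $\hat W$ and $\hat\varphi\le d$ be the analogues of $W$ and $\varphi$ in the estimated MDP, and let $\pi^{\rm e}$ be a Markov policy attaining $\hat\varphi$. The lemma gives $(1-2\xi)W\le\hat W\le(1+2\xi)W$.

A Markov policy $\pi$ attaining $\varphi$ has $p^\pi\ge w/d$ on $\mathcal X$, so $\hat p^\pi\ge(1-2\xi)p^\pi$. It follows that $\hat\varphi\le\frac{1+2\xi}{1-2\xi}\varphi$. Conversely, on $\mathcal X$,
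$$(1+\xi)\,p^{\pi^{\rm e}}\ge\frac{\hat W}{\hat\varphi}-\frac{\xi w}d\ge(1-3\xi)\frac W{\hat\varphi}.$$
Thus $\Phi:=\frac{1+\xi}{1-3\xi}\hat\varphi$ satisfies $\Phi p^{\pi^{\rm e}}\ge W$ and $\Phi\le(1+11\xi)\varphi\le(1+\eta/4)\varphi$.

Now run RESTOCK with slack $\eta/8$, and apply Theorem 3 with confidence $\delta/2$. The total number of episodes is at most
$$\frac{\eta N}4+\Big(1+\frac\eta4\Big)^2\Big(1+\frac{\varphi-1}K\Big)N\le(1+\eta)\Big(1+\frac{\varphi-1}K\Big)N.$$
Exactness does not depend on the quality of the estimates. ∎

## Appendix D. Analysis of ALARM

Let $\beta=\log(5dN/\delta)$, so that $b=100\beta$. In the ideal run, let $I_t$ indicate an alarm in round $t$, and write $p_t=p^{\pi_t}$. Recall that $q_t>0$ is the probability that an episode of $\pi_t$ with coins $\sigma_t$ rings. Note that
$$q_t\ge p_t(x)\,\sigma_t(x)\qquad\text{for all }x.\tag{9}$$

### D.1 The ideal run and the expected cost

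In the client view, the trial is a fresh episode stopped at its first heads. So $I_t$ has conditional mean $q_t$.

Given $I_t=0$, the returned trajectory and its coins have the law of an episode conditioned not to ring. Given $I_t=1$, they have the law of an episode conditioned to ring. Averaging, they have the law of a fresh episode with fresh coins. The transcript of the ideal run therefore has the law of direct play.

In the real view, an alarm in round $t$ causes $3/q_t$ episodes in expectation. No episode is played after a failure. Hence
$$\mathbb E\sum_{i\le\tau}f(\pi^i)\le\mathbb E\sum_{t\le N}\frac{3I_t}{q_t}f(\pi_t)=3\,\mathbb E_{\rm direct}\sum_{t\le N}f(\pi_t),$$
where the equality uses the client view. This proves the first statement of Theorem 6.

### D.2 Probability of failure

Call a sequence of real episodes ending at its first ring a *segment*. Each alarm produces three segments, of which two are pushed.

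**Lemma 12.** *Let $Y$ be the number of visits to $x$ in a segment of round $t$. Given the real past, $\mathbb E[Y]=p_t(x)/q_t$ and $\mathbb E[Y^2]\le2\,\mathbb E[Y]/\sigma_t(x)$.*

*Proof.* The first claim is Wald's identity. For the second, the segment can contain an $(i+1)$-th visit to $x$ only if the coin of the $i$-th visit shows tails. Hence $\mathbb P(Y\ge i+k)\le(1-\sigma_t(x))^k\,\mathbb P(Y\ge i)$ for $i\ge1$, and
$$\mathbb E[Y^2]\le2\sum_{i\ge1}\sum_{k\ge0}\mathbb P(Y\ge i+k)\le\frac{2\,\mathbb E[Y]}{\sigma_t(x)}.\qquad∎$$

Fix $x$. Let $y_t$ and $v_t$ be the numbers of pushes to and pops from its queue in the first $t$ rounds. Define
$$\bar n_t:=\sum_{u\le t}p_u(x),\qquad z_t:=\sum_{u\le t}\frac{I_u\,p_u(x)}{q_u}.$$
We use Lemma 9 with $\epsilon=1/8$. Two applications of part (b) in the client view give, for all $t$,
$$\max\{n_t(x),v_t\}\le\tfrac98\bar n_t+8\beta.\tag{10}$$

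Next, fix an integer $j$ with $b<j<N$, and keep only the rounds $u$ with $n_{u-1}(x)\le j$. This selection is predictable in both views, and the selected rounds have $\sigma_u(x)\ge b/j$. We apply part (a) twice:

- In the client view, to the increments of $z$. By (9), we can take $B=j/b$.
- In the real view, to the pushed segments. By Lemma 12, we can take $B=2j/b$.

For every $t$ such that $n_t(x)=j$ and no failure has occurred by round $t$, we obtain
$$z_t\ge\tfrac78\bar n_t-0.04j,\qquad y_t\ge\tfrac78\cdot2z_t-0.08j.\tag{11}$$
Over all $x$ and $j$, inequalities (10) and (11) use Lemma 9 at most $2dN$ times.

Suppose that they all hold and that ALARM fails at $x$ in round $t+1$. The coin showed tails, so $j:=n_t(x)>b$, and thus $8\beta\le0.08j$. By (10), $\bar n_t\ge0.8j$. Combining (10) and (11),
$$y_t-v_t\ge\Big(\frac{49}{32}-\frac98\Big)\bar n_t-0.23j\ge0.325j-0.23j>0.$$
So the queue is not empty, a contradiction.

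The failure probability is therefore at most $2dNe^{-\beta}\le\delta$. Since ALARM agrees with its ideal run until it fails, it is $\delta$-correct.

### D.3 Upper bound on the number of deployments

We have $D\le\sum_tI_t$, and $I_t=1$ exactly when the returned trajectory rings. By Appendix D.1, the coins of this trajectory are fresh given the past and the trajectory itself. Under this conditioning, the mean of $I_t$ is at most the sum of $\sigma_t(x)$ along the trajectory.

Over all rounds, each $x\in\mathcal X$ contributes at most $1+\sum_{j=1}^{N-1}b/j\le1+b\log(eN)$ to these sums. One application of Lemma 9(b) with $\epsilon=1/2$ gives
$$D\le\tfrac32|\mathcal X|\big(1+b\log(eN)\big)+2\beta\le2b\,|\mathcal X|\log(eN).$$

### D.4 Total sample complexity

Fix $t\le N$. If $t\le b$, all coins in the first $t$ rounds show heads, and exactly $3t$ episodes are played.

Otherwise, the first coin of an episode ensures $q_u\ge b/t$ for all $u\le t$. Lemma 9(b) in the client view, with $\epsilon=1/8$ and $B=t/b$, gives
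$$\sum_{u\le t}I_u/q_u\le\tfrac98t+0.08t.$$
In the real view, the length of each segment of round $u$ is geometric with mean $1/q_u\le t/b$. A second application bounds the number of episodes in the first $t$ rounds by
$$\tfrac98\cdot3\sum_{u\le t}I_u/q_u+0.08t\le5t.$$

In total, we have used Lemma 9 at most $2dN+2N+1\le5dN$ times. A union bound completes the proof of Theorem 6. ∎

### D.5 Proof of Corollary 7

For the first statement, run ALARM with $\delta=1/N$ and keep its first $N$ real episodes. Each completed round either plays an unpushed episode or pops the first outcome of a pushed one. So, unless ALARM fails, it plays at least $N$ episodes. If it fails earlier, repeat the last policy, which adds no switch and at most $\delta NH=H$ to the expected regret. Theorem 6, with $f(\pi)$ equal to the suboptimality gap of $\pi$, gives the claim.

For the second statement, let the client repeat its last policy after stopping, and halt the converted algorithm when the client stops. With probability $1-\delta$, the ideal run stops with a correct answer within $n(\mathcal M)$ rounds. Intersecting this event with that of Theorem 6 concludes the proof. ∎
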